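# ON THE BOTTLENECKS OF GIBBS MEASURES WITH A QUADRATIC OBJECTIVE AND A SINGLE QUADRATIC CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q$ and $g$ be quadratic functions on $\mathbb R^n$ such that $q+\hat\lambda g$ is strictly convex for some $\hat\lambda\ge0$. Let $k\in\{0,1,2\}$ be the number of nonconvex functions among $q$ and $g$. We study the Gibbs measure $e^{-q}dx$ on a nonempty region $\{g<0\}$, with lengths and masses normalized by the Gaussian $e^{-q-\hat\lambda g}dx$. We prove that among any $k+2$ disjoint sets, one satisfies an isoperimetric inequality that loses only a power of the logarithm of its mass. The constants depend neither on the dimension nor on the data. The number $k+2$ is optimal, and some logarithmic loss is necessary. We also show that $k$ explicit reflections remove all the bottlenecks. The Langevin diffusion with these reflections mixes in a time that is polylogarithmic in the accuracy and in a bound on the initial density. The results include a Gaussian measure conditioned on an arbitrary quadratic inequality.

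**Key words.** quadratically constrained quadratic optimization, local non-global minimizer, Gibbs measure, isoperimetric inequality, localization, Langevin diffusion

**AMS subject classifications.** 90C20, 90C26, 60E15, 60J60

## 1. Introduction.

We start from the problem

$$\min\ q(x):=x^TAx+2a^Tx\quad\text{subject to}\quad g(x):=x^TBx+2b^Tx+\beta\le0,\tag{1.1}$$

where the symmetric matrices $A$ and $B$ may both be indefinite. Its global minimizers are characterized in [17] and can be computed from an eigenvalue problem [1]. For the trust-region subproblem, Martínez [16] proved that there is at most one local non-global minimizer. Taati and Salahi [19] treated a general constraint with a definite pencil. They placed the multipliers of such minimizers in two intervals and asked how many there can be. After further work by Wang, Song and Xia [20], Ai, Zhang and Yuan [2] showed that there are at most two.

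This count describes where a descent method can stop. For a local method with noise it is only part of the answer, because such a method can also be held in a region whose exit is narrow. The relevant object is then the Gibbs measure $e^{-q}dx$ on the feasible region, and the obstacles are the sets with small perimeter relative to their mass. The same measure arises in rare-event simulation, when a Gaussian vector is conditioned on a quadratic inequality.

If $q$ and $g$ are convex and $q$ is strictly convex, there is a dimension-free isoperimetric inequality [3]. For nonconvex functions, the low-temperature theory of [11] relates bottlenecks to energy barriers, but its constants depend on the dimension and the instance. On the sphere, Ge, Lee, Lu and Risteski [9] sample homogeneous quadratic Gibbs measures by rejection, and Gheissari, Grant and Yu [10] analyze the Langevin diffusion for spiked random matrices. Koehler, Lee and Vuong [13] show how a bound on the number of slow modes can be used in sampling. We know of no such bound for a general nonconvex constraint. The feasible region may then be unbounded or have arbitrarily thin necks, and the measure may lie in an arbitrarily thin layer along the boundary.

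We prove that the count for local minimizers also governs the Gibbs measure, in every dimension and at every temperature. Assume that $\{g<0\}$ is nonempty and that $A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$. Let $\mu$ be the Gibbs measure, normalized as in (2.1). Then among any four disjoint sets there is one with

$$\operatorname{Per}(S)\ \ge\ \frac{c\,\mu(S)}{\log^N(e/\mu(S))},$$

where $c$ and $N$ are absolute constants. Three sets suffice if $q$ or $g$ is convex. If the flow through at most two explicit reflections is added to the perimeter, the inequality holds for every set of at most half the total mass. We make no attempt to optimize $N$, and for convex problems the bound is weaker than that of [3].

The proof first reduces the inequality to five variables. This step combines the localization method of Lovász and Simonovits [14] with Eldan's Gaussian decomposition [6]. Decompositions of this kind that preserve prescribed quantities appear in [12, 7], and the use of an extremal argument follows [8]. In five variables, we move a small patch of the measure along a descent route to a local minimizer. The main difficulty is to do so without passing through a thin neck. We take the route on a nearby quadric and transfer it back. Leaving a non-global stationary point by a reflection is a known device for the trust-region subproblem [15, 4].

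Section 2 states the assumptions and the main theorem. Section 3 gives the reduction, and Section 4 treats five variables. Section 5 applies the theorem to the Langevin diffusion, and Section 6 gives examples of sharpness.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure and $1_S$ for the indicator of $S$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Assumptions and the main theorem.

### 2.1. Assumptions.

**Assumption 1.** The set $\Omega=\{x: g(x)<0\}$ is nonempty.

**Assumption 2.** There is $\hat\lambda\ge0$ with $A+\hat\lambda B\succ0$.

The second assumption is condition (A1) of [19]. Fix such a $\hat\lambda$, and make an affine change of variables so that $q+\hat\lambda g=\frac12|x|^2+\text{const}$. All lengths and gradients refer to these coordinates. Then $A=\frac12I-\hat\lambda B$, and the Gibbs measure is a constant multiple of

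$$\mu=e^{\hat\lambda g}\,1_\Omega\,\gamma.\tag{2.1}$$

Note that $\mu\le\gamma$. A temperature $T$ is included by replacing $(q,\hat\lambda)$ with $(q/T,\hat\lambda/T)$. For $\hat\lambda=0$, the measure $\mu$ is the restriction of a Gaussian to an arbitrary quadratic region.

### 2.2. Perimeter and reflections.

The perimeter of a Borel set $S\subset\Omega$ is

$$\operatorname{Per}(S)=\inf\Big\{\liminf_{j}\int|\nabla f_j|\,d\mu:\ f_j\in C^1(\Omega),\ 0\le f_j\le1,\ f_j\to1_S\text{ in }L^1(\mu)\Big\}.$$

For a smooth set, this is the integral of the density of $\mu$ over $\Omega\cap\partial S$. The boundary of $\Omega$ is not counted.

If $v$ is a unit eigenvector of $B$ with eigenvalue $\theta\ne0$, the reflection

$$\sigma x=x-2\big(v^Tx+v^Tb/\theta\big)v$$

preserves $g$. If $B\not\succeq0$, we fix one such reflection $\sigma_-$ for the smallest eigenvalue of $B$. If $A\not\succeq0$, we fix one, $\sigma_+$, for the largest eigenvalue. In the notation of [19], these vectors are the eigenvectors of the pencil at $u_1$ and $\ell_1$. Let $\Sigma$ be the set of these reflections. Then $k=|\Sigma|$ is the number of nonconvex functions among $q$ and $g$.

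For $\sigma\in\Sigma$, the Metropolis acceptance probability and the flow out of $S$ are

$$r_\sigma(x)=\min\{1,e^{q(x)-q(\sigma x)}\},\qquad Q_\sigma(S)=\frac12\int|1_S-1_S\circ\sigma|\,r_\sigma\,d\mu.$$

The measure $r_\sigma\mu$ is invariant under $\sigma$, and $r_\sigma(x)$ depends only on $v^Tx$.

### 2.3. The isoperimetric inequality.

For $N>0$ put $J(t)=t/\log^N(e/t)$, with $J(0)=0$. This function is increasing and convex on $[0,1]$.

**THEOREM 2.1.** *There are absolute constants $c,N>0$ with the following property. Suppose that Assumptions 1 and 2 hold. Let $\Sigma'\subset\Sigma$ and $m=2+k-|\Sigma'|$. Among any $m$ pairwise disjoint Borel subsets of $\Omega$ there is one, $S$, such that*

$$\operatorname{Per}(S)+\sum_{\sigma\in\Sigma'}Q_\sigma(S)\ \ge\ c\,J(\mu(S)).\tag{2.2}$$

For $\Sigma'=\emptyset$, this is the statement about $k+2$ sets. For $\Sigma'=\Sigma$, apply the theorem to $S$ and $\Omega\setminus S$, which have the same perimeter and flows. It follows that (2.2) then holds for every $S$ with $\mu(S)\le\frac12\mu(\Omega)$.

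We prove a version for functions.

**PROPOSITION 2.2.** *There are absolute constants $c_1,N>0$ such that the following holds in the setting of Theorem 2.1 with $\hat\lambda=1$. Let $f_1,\dots,f_m:\mathbb R^n\to[0,1]$ be $C^1$ functions with bounded gradients, and put*

$$\psi_i=|\nabla f_i|+f_i(1-f_i)+f_i\sum_{j\ne i}f_j+\sum_{\sigma\in\Sigma'}r_\sigma|f_i-f_i\circ\sigma|.$$

*Then $\int\psi_i\,d\mu\ge c_1J(\int f_i\,d\mu)$ for some $i$.*

*Proof of Theorem 2.1 from Proposition 2.2.* Put $c=c_1/2$, and suppose that $m$ disjoint sets all violate (2.2). Approximate their indicators as in the definition of the perimeter. The integrals of the second and third terms of $\psi_i$ tend to zero. We obtain $f_i\in C^1(\Omega)$ with $\int\psi_i\,d\mu<c_1J(\int f_i\,d\mu)$ for every $i$. By dominated convergence, these strict inequalities survive the following changes.

1. If $\hat\lambda=0$, replace it in (2.1) by a small positive number, which leaves $\Sigma$ unchanged. Then scale $g$ so that $\hat\lambda=1$.
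2. Multiply each $f_i$ by a compactly supported smooth cutoff that has small gradient and equals one on a large ball.
3. Multiply each $f_i$ by a smooth function of $g$ that equals one where $g\le-\delta$ and zero where $g\ge-\delta/2$. Then replace $g$ by $g+\delta$. Here $\delta>0$ is small.

The last cutoff does not alter $f_i$ on the new region. The resulting functions lie in $C^1_c(\mathbb R^n)$ and contradict Proposition 2.2. ∎

## 3. Reduction to five variables.

**LEMMA 3.1.** *Let $V\subset\mathbb R^n$ be a subspace, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $\varphi_1,\dots,\varphi_m$ be bounded lower semicontinuous functions with $\int\varphi_i\,d\gamma<0$. Then there are $y\in V^\perp$ and a matrix $0\preceq\Gamma\preceq\Pi$ of rank at most $m-1$ such that the Gaussian measure $\nu$ with mean $y$ and covariance $I-\Pi+\Gamma$ satisfies $\int\varphi_i\,d\nu<0$ for all $i$.*

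*Proof.* For $y\in V^\perp$ and $0\preceq\Gamma\preceq\Pi$, put

$$U_i(y,\Gamma)=\int\varphi_i\big(y+(I-\Pi+\Gamma)^{1/2}\xi\big)\,d\gamma(\xi),\qquad \Theta=\max_iU_i+\eta\big(|y|^2+2\operatorname{tr}\Gamma\big).$$

Choose $\eta>0$ so small that $\Theta(0,\Pi)<0$. The function $\Theta$ is lower semicontinuous by Fatou's lemma, and it is coercive. It therefore has a minimizer $(y,\Gamma)$, at which every $U_i$ is negative.

Suppose that $\operatorname{rank}\Gamma\ge m$. Take a unit vector $\omega\in\operatorname{Range}(\Gamma)$ and put $v=\Gamma^{1/2}\omega$. For $|s|<1$, the pair $(y+sv,\Gamma-s^2vv^T)$ is admissible. Passing to it amounts to giving $t=\omega^T\xi$ the normal law with mean $s$ and variance $1-s^2$. The density of this law relative to the standard one is $1+st+O(s^3)$ in $L^1(\gamma)$, since the terms of order $s^2$ cancel. Hence $U_i$ changes by $sL_i(\omega)+O(s^3)$, where $L_i$ is linear.

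The equations $L_1(\omega)=\dots=L_m(\omega)$ impose at most $m-1$ conditions, so they have a unit solution. For this $\omega$, the average of $\Theta$ at $s$ and $-s$ is

$$\Theta(y,\Gamma)-\eta s^2|v|^2+O(s^3).$$

This contradicts minimality. ∎

**LEMMA 3.2.** *If Proposition 2.2 holds for $n=5$, it holds for every $n$ with the same constants.*

*Proof.* Suppose that $f_1,\dots,f_m$ violate it in $\mathbb R^n$. Put $w=e^g1_\Omega$, which is lower semicontinuous. Choose a continuous $\chi:\mathbb R^n\to[0,1]$ with compact support in $\Omega$ such that the numbers $p_i=\int\chi wf_i\,d\gamma$ still satisfy $\int w\psi_i\,d\gamma<c_1J(p_i)$. Apply Lemma 3.1 to

$$\varphi_i=w\psi_i-c_1\big[J(p_i)+J'(p_i)(\chi wf_i-p_i)\big],$$

with $V$ spanned by the $k$ eigenvectors that define $\Sigma$. Since $J$ is convex and increasing, the resulting measure satisfies

$$\int w\psi_i\,d\nu<c_1J\Big(\int wf_i\,d\nu\Big),\qquad i=1,\dots,m.\tag{3.1}$$

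We have $k+m-1\le5$. Thus $\nu$ is the law of $y+F\xi$, where $\xi$ is standard Gaussian in $\mathbb R^5$ and $\|F\|\le1$. The first $k$ columns of $F$ are the chosen eigenvectors. The others lie in $V^\perp$ and may be zero.

Consider $\tilde g(\xi)=g(y+F\xi)$. Its matrix $F^TBF$ is block diagonal. One block contains the $k$ chosen eigenvalues. The spectrum of the other lies between $\min\{0,\lambda_{\min}(B)\}$ and $\max\{0,\lambda_{\max}(B)\}$. So the chosen eigenvalues remain extreme, and each of the conditions $B\succeq0$ and $B\preceq\frac12I$ is inherited.

The five-variable problem with constraint $\tilde g$ and objective $\frac12|\xi|^2-\tilde g$ therefore has the reflections induced by $\Sigma$, with the same $r_\sigma$. Composition with $y+F\xi$ does not increase gradients. Hence (3.1) contradicts Proposition 2.2 for $n=5$. ∎

## 4. The problem in five variables.

Let $n=5$ and $\hat\lambda=1$. Put $p_i=\int f_i\,d\mu$ and $\Phi_i=\int\psi_i\,d\mu$, and suppose that

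$$\Phi_i<c_1J(p_i),\qquad i=1,\dots,m.\tag{4.1}$$

We derive a contradiction when $c_1$ is small and $N$ is large.

### 4.1. Lifting to a quadric.

Take an orthonormal eigenbasis of $B$ that contains the vectors defining $\Sigma$. The inequalities (4.1) persist under small changes of $g$. We may therefore assume that the eigenvalues $\theta_1,\dots,\theta_5$ are distinct and nonzero, while the reflections in $\Sigma$ keep their axes. We may also assume that $b$ has no zero coordinate and that $g$ is nonzero at its center.

Move the origin to that center. Then $g=\sum_{i\le5}\theta_ix_i^2-\kappa$ with $\kappa\ne0$, and each $\sigma\in\Sigma$ changes the sign of one coordinate. The Gaussian $\gamma$ now has mean $(\alpha_1,\dots,\alpha_5)$, with every $\alpha_i\ne0$.

Add two slack variables. Put $z=(x,\zeta)\in\mathbb R^7$, $\theta_6=\theta_7=\frac12$ and $\alpha_6=\alpha_7=0$, and define

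$$G(z)=\sum_{i=1}^7\theta_iz_i^2-\kappa,\qquad X=\{G=0\},\qquad E(z)=\tfrac12|z-\alpha|^2.$$

Let $\tilde\mu$ be the measure on $X$ with density $(2\pi)^{-7/2}e^{-E}/|\nabla G|$ relative to surface area. On $X$ we have $\frac12|\zeta|^2=-g(x)$. Polar coordinates in $\zeta$ show that the $x$-marginal of $\tilde\mu$ is $\mu$. We regard functions of $x$ as functions on $X$. In particular, $r_\sigma=\min\{1,e^{E-E\circ\sigma}\}$.

### 4.2. Local minimizers.

The next lemma is the count of [2] in the generic form that we need. The sign condition in its proof corresponds to Theorem 3.8 of [19].

**LEMMA 4.1.** *Let $\kappa'\ne0$ and $X'=\{\sum\theta_iz_i^2=\kappa'\}$. The local minimizers of $E$ on $X'$ consist of a connected set on which $E$ is constant, and at most one further point $z^\sigma$ for each $\sigma\in\Sigma$. The coordinate reversed by $\sigma$ has opposite signs in $z^\sigma$ and $\alpha$.*

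*Proof.* The quadric $X'$ is smooth. At a local minimizer there is $\lambda$ with $h_iz_i=\alpha_i$, where $h_i=1+2\lambda\theta_i$. Moreover, $H=\operatorname{diag}(h_i)$ is positive semidefinite on the hyperplane orthogonal to $d=(\theta_iz_i)_i$. So at most one $h_i$ is negative, and $h_6=h_7\ge0$. Also $h_i\ne0$ for $i\le5$.

If $H\succeq0$, the point is a global minimizer, and all global minimizers minimize the same convex Lagrangian. They have the same $x$ and the same $|\zeta|$, so they form a point or a circle.

Now let $h_j<0$. If $\lambda>0$, then $\theta_j$ is negative and is the smallest eigenvalue. If $\lambda<0$, then $\theta_j$ is the largest eigenvalue and exceeds $\frac12$. In both cases, a reflection in $\Sigma$ reverses coordinate $j$, and $z_j=\alpha_j/h_j$ has the stated sign.

We have $\zeta=0$. Otherwise $h_6=h_7=0$, and the unit vector $e_j$ plus a multiple of $(0,\zeta)$ is a tangent vector on which $H$ is negative. Restrict $H$ and $d$ to the first five coordinates. Then

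$$\phi(\lambda):=\sum_{i\le5}\frac{\theta_i\alpha_i^2}{h_i^2}=\kappa',\qquad \phi'(\lambda)=-4\omega,\qquad\omega:=d^TH^{-1}d.$$

If $\omega>0$, the tangent vector $e_j-(d_j/\omega)H^{-1}d$ gives $H$ the value $h_j-d_j^2/\omega<0$. Hence $\phi'(\lambda)\ge0$.

The conditions $h_j<0<h_i$, for $i\le5$ and $i\ne j$, define an interval of $\lambda$ with one end at the zero of $h_j$. On this interval,

$$\tfrac14|h_j|^3\phi'=\theta_j^2\alpha_j^2-\sum_{i\le5,\ i\ne j}\theta_i^2\alpha_i^2\big(|h_j|/h_i\big)^3.$$

Each ratio $|h_j|/h_i$ is a positive fractional linear function that vanishes at that end. It increases strictly with the distance from it. So $\{\phi'\ge0\}$ is a subinterval on which $\phi$ is strictly increasing, and there is at most one solution for each $j$. ∎

### 4.3. Local patches.

For $z\in X$ and $t>0$, define

$$D(z)=\max_i|\theta_i|\min\{|z_i|,z_i^2\},\qquad \delta_i(t)=\min\Big\{1,\sqrt{t/|\theta_i|}\Big\},\qquad \Psi(t)=\frac1t\prod_{i=1}^7\delta_i(t).$$

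Since $\kappa\ne0$, we have $D>0$ on $X$. The numbers $\delta_i(D(z))$ are the side lengths of a box in which $X$ is nearly flat near $z$. Put

$$\Delta_z=\operatorname{diag}\big(\delta_i(D(z))\big),\qquad\rho(z)=\frac1{8(1+|z-\alpha|)},\qquad W(z,r)=r^6e^{-E(z)}\Psi(D(z)).$$

**LEMMA 4.2.** *For $z\in X$ and $0<r\le\frac18$ there is a probability measure $\nu_{z,r}$ on a set $P_{z,r}\subset X$ with the following properties.*

(i) *It is weakly continuous in $(z,r)$, and each $\sigma\in\Sigma$ maps $\nu_{z,r}$ to $\nu_{\sigma z,r}$.*

(ii) *The set $P_{z,r}$ contains every point $z+\Delta_zu$ of $X$ with $|u|\le r$.*

(iii) *Every $C^1$ function $f$, with mean $\bar f=\int f\,d\nu_{z,r}$, satisfies $\int|f-\bar f|\,d\nu_{z,r}\le C\int|\nabla f|\,d\nu_{z,r}$.*

(iv) *If $r\le\rho(z)$, then $|E-E(z)|\le1$ on $P_{z,r}$. Moreover, the restriction of $\tilde\mu$ to $P_{z,r}$ lies between $C^{-1}W(z,r)\nu_{z,r}$ and $CW(z,r)\nu_{z,r}$.*

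*Proof.* Write $D=D(z)$ and $\delta_i=\delta_i(D)$. Then

$$G(z+\Delta_zu)/D=2\ell^Tu+\sum_i k_iu_i^2,\qquad \ell_i=\theta_iz_i\delta_i/D,\quad k_i=\theta_i\delta_i^2/D.$$

Clearly $|k_i|\le1$. Considering $|z_i|\ge1$ and $|z_i|<1$ separately gives $|\ell_i|\le1$, with equality at an index that attains $D$. Thus $1\le|\ell|\le\sqrt7$.

Write $u=u'+t\ell/|\ell|$ with $u'\perp\ell$, and let $|u'|,|t|\le\frac18$. The quadratic part is at most $\frac1{32}$ in absolute value, and its gradient has norm at most $\frac12$. The derivative of $G/D$ in $t$ lies in $[\frac32,6]$. So in this range, $G=0$ is the graph of a 1-Lipschitz function $t(u')$ with $t(0)=0$.

Let $P_{z,r}$ be the part of $X$ that lies over the ball $|u'|\le r$ in this graph. Let $\nu_{z,r}$ be the image of the uniform distribution on that ball. Properties (i) and (ii) follow from the construction. Since $\delta_i\le1$, the parametrization is 2-Lipschitz, and (iii) is the $L^1$ Poincaré inequality on a ball.

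Points of $P_{z,r}$ are within $2r$ of $z$, which gives the bound on $E$. Finally, the density of $\tilde\mu$ in the coordinates $u'$ is $(2\pi)^{-7/2}e^{-E}\Psi(D)/\partial_t(G/D)$. This proves (iv). ∎

From now on, $R$ is at least a large absolute constant. We write $s\lesssim t$ if $s\le R^Ct$ with $C$ absolute, and $s\approx t$ if both $s\lesssim t$ and $t\lesssim s$.

**LEMMA 4.3.** *Let $0<p\le1$, $R^2=C_0\log(e/p)$ and $r=1/(24R)$, where $C_0$ is a sufficiently large absolute constant. Apart from a set of $\tilde\mu$-measure at most $p/2$, the quadric $X$ is covered by at most $R^C$ patches $P_{z,r}$ with $|z-\alpha|\le R$.*

*Proof.* We have $\mu\le\gamma$ and $\mu\{g<-t\}\le e^{-t}$. So the set $|z-\alpha|>R$ has measure at most $Ce^{-R^2/16}$.

Let $\|g\|$ be the norm in $L^2(\gamma)$. The coefficients of $g$, expanded at the mean of $\gamma$, are at most $C\|g\|$. For $z\in X$ with $|z-\alpha|\le R$, we therefore have

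$$|g(x)|/(2R)\le D(z)\le CR^2\|g\|.$$

The lower bound comes from the larger of the two slack coordinates.

The Carbery–Wright inequality [5] states that a nonzero polynomial of degree at most two satisfies $\gamma\{|g|\le s\|g\|\}\le C\sqrt s$. Hence the points of the ball with $D<e^{-R^2}\|g\|$ have measure at most $Ce^{-R^2/16}$. For large $C_0$, the two discarded sets have total measure at most $p/2$.

The remaining points fall into $O(R^2)$ classes of the form $t\le D<2t$. Fix one class.

- If $|\theta_i|\le2t$, then $\delta_i(t)\ge1/\sqrt2$ and $|z_i-\alpha_i|\le R$.
- If $|\theta_i|>2t$, then $|z_i|<1$, and so $|z_i|<\sqrt2\,\delta_i(t)$.

The class thus lies in a box with sides $3R\delta_i(t)$. Cut this box into at most $(CR^2)^7$ boxes with sides at most $r\delta_i(t)/3$. If a small box contains a point $z$ of the class, its intersection with $X$ lies in $P_{z,r}$ by Lemma 4.2(ii). ∎

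### 4.4. Routes to the local minimizers.

The weight $W$ has an energy factor $e^{-E}$ and a volume factor $\Psi(D)$. We need routes along which neither drops much.

Suppose first that some $\theta_i$ is negative. Let $j_+$ index the largest coefficient and $j_-$ the smallest. Let $j_0$ maximize $|\theta_i|$ among the other five indices. Put

$$\tau_0=\min\{\theta_{j_+},|\theta_{j_-}|\},\qquad \tau=\min\{\tau_0,|\theta_{j_0}|\}.$$

If all coefficients are positive, put $\tau_0=\tau=0$.

**LEMMA 4.4.** *Let $y,z\in X$ lie within $2R$ of $\alpha$. If $D(y)\gtrsim\min\{D(z),\tau\}$, then $\Psi(D(y))\gtrsim\Psi(D(z))$.*

*Proof.* We first show that any two such points satisfy

$$D(y)\le CR^2\big(D(z)+\tau_0\big).\tag{4.2}$$

Put $U=D(z)+\tau_0$ and $K=\{i:|\theta_i|>U\}$. For $i\notin K$ we have $|\theta_iz_i|\le U$. Since $|y_i-z_i|\le4R$, it follows that

$$|\theta_iy_i|\le5RU,\qquad|\theta_i|\,|y_i^2-z_i^2|\le24R^2U.$$

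For $i\in K$ we have $|z_i|<1$, and hence $|\theta_i|z_i^2\le U$. The coefficients indexed by $K$ all have the same sign, because they exceed $\tau_0$ in absolute value. The equation $G(y)=G(z)$ now gives $\sum_K|\theta_i|y_i^2\le CR^2U$. This proves (4.2).

Away from finitely many points,

$$\frac{d\log\Psi}{d\log t}=\tfrac12\#\{i:|\theta_i|>t\}-1.$$

This slope is bounded, so $s\approx t$ implies $\Psi(s)\approx\Psi(t)$. It also shows that $\Psi$ is nondecreasing on $(0,\tau_0]$ and constant on $[\tau,\tau_0]$.

Let $C$ be the constant in (4.2). If $\max\{D(y),D(z)\}\ge2CR^2\tau_0$, then (4.2) and its symmetric version give $D(y)\approx D(z)$, and we are done. Otherwise both values are $\lesssim\tau_0$, and

$$\Psi(D(y))\approx\Psi(\min\{D(y),\tau\})\gtrsim\Psi(\min\{D(z),\tau\})\approx\Psi(D(z)).\qquad∎$$

**LEMMA 4.5.** *There are at most $m-1$ points of $X$, called roots, that do not depend on $R$ and have the following property. For each $z\in X$ with $|z-\alpha|\le R$, there are compact connected sets $\mathcal K_1,\dots,\mathcal K_l\subset X$ such that:*

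(i) *$z\in\mathcal K_1$, and $\mathcal K_l$ contains a root;*

(ii) *for each $i<l$, there are $y\in\mathcal K_i$ and $\sigma\in\Sigma'$ with $\sigma y\in\mathcal K_{i+1}$ and $E(\sigma y)\le E(y)$;*

(iii) *every point $y$ of these sets satisfies $E(y)\le E(z)+3$ and $\Psi(D(y))\gtrsim\Psi(D(z))$.*

*Proof.* **Step 1: a nearby quadric.** Suppose that $\tau>0$. Two of the indices $j_+,j_-,j_0$ have coefficients of the same sign $s\in\{\pm1\}$. Call this pair $I$, and call the third index $j$. Let $\alpha_*$ consist of these three coordinates of $\alpha$. Choose $\varepsilon$ with

$$\tfrac12(1+|\alpha_*|)^{-2}\le\varepsilon\le(1+|\alpha_*|)^{-2},\qquad\kappa':=\kappa-s\varepsilon\tau\ne0,$$

and let $X'=\{\sum\theta_iz_i^2=\kappa'\}$.

To *enlarge* the group $I$ or $\{j\}$ by $t$, multiply its coordinates by a common factor at least one, so that the sum of $|\theta_i|z_i^2$ over the group increases by $t$. If these coordinates all vanish, any values that give the sum $t$ are allowed.

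Each of the three coefficients has absolute value at least $\tau$. An enlargement by $t\le\varepsilon\tau$ therefore increases $|z|^2$ by at most $\varepsilon$ and moves $z$ by at most $\sqrt\varepsilon$. It changes $E$ by at most $\varepsilon/2+|\alpha_*|\sqrt\varepsilon\le\frac32$.

For $z'\in X'$, let $\Lambda(z')\subset X$ be the set of points obtained by enlarging $I$ by $\varepsilon\tau$. This set is a point or an ellipse. The graph of $\Lambda$ over a compact set is compact and has connected fibers. Hence $\Lambda$ maps compact connected sets to compact connected sets. Also $\Lambda(\sigma z')=\sigma\Lambda(z')$.

Every $y\in\Lambda(z')$ within $2R$ of $\alpha$ satisfies

$$D(y)\gtrsim\tau.\tag{4.3}$$

Indeed, the enlargement gives $D(y)\ge\varepsilon\tau/2$, which suffices if $|\alpha_*|\le6R$. Otherwise one of the three indices has $|\alpha_i|>3R$. Then $|y_i|\ge1$ and $D(y)\ge|\theta_i|\ge\tau$.

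Given $z\in X$, enlarge both $I$ and $\{j\}$ by $t$, and let $t$ run from $0$ to $\varepsilon\tau$. This gives a path in $X$ on which $D\ge D(z)$ and $E\le E(z)+3$. Its endpoint lies in $\Lambda(z')$, where $z'\in X'$ is obtained from $z$ by enlarging only $\{j\}$. In particular, $E(z')\le E(z)+\frac32$.

If $\tau=0$, take $X'=X$, $z'=z$ and $\Lambda(z')=\{z'\}$ instead.

**Step 2: descent.** Apply Lemma 4.1 to $X'$. Choose one point of its connected set of minimizers, and also those points $z^\sigma$ that exist and have $\sigma\notin\Sigma'$. For each of these at most $m-1$ points, fix one element of its image under $\Lambda$. These elements are the roots.

Let $\mathcal K'$ be the component of $X'\cap\{E\le E(z')\}$ that contains $z'$. This sublevel set is compact and semialgebraic, so it has finitely many components. A minimizer of $E$ on $\mathcal K'$ is thus a local minimizer on $X'$. Let $\mathcal K_1$ be the union of $\Lambda(\mathcal K')$ and the path from Step 1.

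Either $\mathcal K_1$ contains a root, or $\mathcal K'$ contains $z^\sigma$ for some $\sigma\in\Sigma'$. In the second case, the sign statement in Lemma 4.1 gives $E(\sigma z^\sigma)<E(z^\sigma)$. It also gives $E(\sigma y)<E(y)$ for $y\in\Lambda(z^\sigma)$. Repeat the descent from $\sigma z^\sigma$, and let $\mathcal K_2$ be the image under $\Lambda$ of the new component. The energy on $X'$ decreases strictly at each reflection, so we reach a root after at most two reflections.

All the sets constructed satisfy $E\le E(z)+3$, so they lie within $2R$ of $\alpha$. The bound on $\Psi$ follows from (4.3) and Lemma 4.4. ∎

### 4.5. Proof of Proposition 2.2.

Fix $i$, and write $f=f_i$, $p=p_i$ and $\Phi=\Phi_i$. Choose $R$ and $r$ as in Lemma 4.3. Given any absolute constant $C_1$, we can choose $c_1$ and $N$ so that (4.1) implies

$$\Phi\le R^{-C_1}p.\tag{4.22}$$

We take $C_1$ much larger than all the exponents in Lemmas 4.3 and 4.5.

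Put $\bar f(y,s)=\int f\,d\nu_{y,s}$. For $s\le\rho(y)$, Lemma 4.2 gives

$$\bar f(1-\bar f)=\int f(1-f)\,d\nu_{y,s}+\int(f-\bar f)^2\,d\nu_{y,s}\le\frac{C\Phi}{W(y,s)}.\tag{4.23}$$

Note that $r\le\rho(y)$ whenever $|y-\alpha|\le2R$.

By Lemmas 4.3 and 4.2(iv), there is $z$ with $|z-\alpha|\le R$ and $W(z,r)\bar f(z,r)\gtrsim p$. Then (4.22) and (4.23) imply $\bar f(z,r)>\frac78$. We also have $W(z,r)\gtrsim p$.

Take the sets of Lemma 4.5 that start at $z$. For every $y$ in them and every $s\in[r,\rho(y)]$, we have $W(y,s)\gtrsim p$. Thus the right side of (4.23) is less than $\frac1{10}$, and

$$\bar f(y,s)\notin\big[\tfrac18,\tfrac78\big].\tag{4.24}$$

By continuity, if $\bar f(\cdot,r)>\frac78$ at one point of a set $\mathcal K_j$, the same holds throughout that set.

Consider a reflection step from $y$ to $\sigma y$. Since $E(\sigma y)\le E(y)$, Lemma 4.2(iv) gives $r_\sigma\ge e^{-2}$ on $P_{y,r}$. Therefore

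$$|\bar f(y,r)-\bar f(\sigma y,r)|\le\int|f-f\circ\sigma|\,d\nu_{y,r}\le\frac{C\Phi}{W(y,r)}<\frac1{10}.$$

By (4.24), the inequality $\bar f>\frac78$ passes to $\sigma y$. It thus reaches a root $z^*$. Now increase the radius continuously from $r$ to $\rho(z^*)$, and use (4.24) again. We obtain

$$\bar f(z^*,\rho(z^*))>\tfrac78,\qquad W(z^*,\rho(z^*))\gtrsim p.$$

The patch $P_{z^*,\rho(z^*)}$ depends only on the root. There are $m$ functions and at most $m-1$ roots, so two functions $f_i$ and $f_j$ reach the same one. On its patch, the mean of $f_if_j\ge f_i+f_j-1$ exceeds $\frac34$. Hence

$$\Phi_i\ge\int f_if_j\,d\mu\ge C^{-1}W(z^*,\rho(z^*))\gtrsim p_i,$$

where $R$ is the value belonging to $f_i$. This contradicts (4.22). Proposition 2.2 holds for $n=5$, and Lemma 3.2 gives it for all $n$. ∎

## 5. Application.

Put $p=\mu(\Omega)$ and $\pi=\mu/p$. Consider the Markov semigroup on $L^2(\pi)$ with Dirichlet form

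$$\mathcal E(u)=\int|\nabla u|^2d\pi+\frac12\sum_{\sigma\in\Sigma}\int(u-u\circ\sigma)^2r_\sigma\,d\pi,\qquad u\in H^1(\Omega,\pi).$$

It describes the Langevin diffusion $dx_t=-\nabla q(x_t)\,dt+\sqrt2\,dw_t$ in $\Omega$, with Neumann boundary conditions and additional jumps. For each $\sigma\in\Sigma$, a jump from $x$ to $\sigma x$ is proposed at rate one and accepted with probability $r_\sigma(x)$. Only the two extreme eigenvectors are needed to define the jumps.

**THEOREM 5.1.** *Suppose that Assumptions 1 and 2 hold, and use the coordinates of Section 2.1. Let the initial probability measure satisfy $\pi_0\le M\mu$, and let $h_t$ be the density at time $t$ relative to $\pi$. For $0<\epsilon<1$,*

$$\|h_t-1\|_{L^2(\pi)}\le\epsilon\qquad\text{whenever}\qquad t\ge C\log^{2N+1}(eM/\epsilon).$$

*Proof.* We pass through a weak Poincaré inequality, as in [18]. The hypothesis gives $p\ge1/M$ and $0\le h_t\le M$. Put

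$$s=\epsilon^2/(8M^2),\qquad\eta=c\log^{-N}(e/(ps)).$$

By Theorem 2.1 with $\Sigma'=\Sigma$, every set with $\pi(S)\le\frac12$ satisfies

$$\frac1p\Big(\operatorname{Per}(S)+\sum_\sigma Q_\sigma(S)\Big)\ge\eta\,(\pi(S)-s).$$

Let $u\in H^1(\Omega,\pi)$ satisfy $0\le u\le M$ and $\pi\{u>0\}\le\frac12$. Integrate this inequality over the level sets of $u^2$. The coarea formula and the Cauchy–Schwarz inequality give, with norms in $L^2(\pi)$,

$$\eta\big(\|u\|^2-sM^2\big)\le C\|u\|\,\mathcal E(u)^{1/2}.$$

Hence $\|u\|^2\le C\eta^{-2}\mathcal E(u)+2sM^2$. Apply this to the positive and negative parts of $h_t$ minus a median. The result is

$$\|h_t-1\|^2\le C\eta^{-2}\mathcal E(h_t)+4sM^2.$$

The derivative of $\|h_t-1\|^2$ is $-2\mathcal E(h_t)$. Therefore

$$\|h_t-1\|^2\le\epsilon^2/2+M^2e^{-\eta^2t/C}.$$

Since $\log(e/(ps))\le C\log(eM/\epsilon)$, the theorem follows. ∎

The dependence on $M$ is logarithmic, so a warm start is not needed. If $\pi_0$ is uniform on a ball $\mathcal B\subset\Omega$ of radius $r$, we can take

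$$\log M=n\log(2\sqrt n/r)+\sup_{x\in\mathcal B}\big(\tfrac12|x|^2-\hat\lambda g(x)\big).$$

The mixing time is polynomial in this quantity. It involves neither the barriers around the local non-global minimizers nor the curvature of $\partial\Omega$.

## 6. Examples.

### 6.1. The number of sets.

Suppose that (1.1) has several strict local minimizers. Each lies in the closure of $\Omega$. Otherwise it would be a local, and hence global, minimizer of the quadratic $g$ with value zero, contrary to Assumption 1.

Choose disjoint small balls around these points. For some $\eta>0$, on the feasible part of each boundary sphere, $q$ exceeds its value at the center by at least $2\eta$. At temperature $T\to0$, the intersection $S$ of each ball with $\Omega$ satisfies

$$\operatorname{Per}(S)/\mu(S)=O(e^{-\eta/T}),\qquad\log(1/\mu(S))=O(1/T).$$

For small $T$, all these sets violate (2.2) with $\Sigma'=\emptyset$, whatever the constants are. Thus Theorem 2.1 implies the bound $k+1$ on the number of strict local minimizers. Any problem attaining this bound shows that $k+2$ cannot be lowered.

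**Example 1.** For $k=0$, the set $S=\Omega$ has zero perimeter. For $k=1$, take $\min\{x^2:1-x^2\le0\}$ or $\min\{-x^2:x^2-1\le0\}$. For $k=2$, take

$$g=x_1^2-x_2^2-1,\qquad q=\tfrac12\big(x_1^2+x_2^2\big)-4x_1-3\big(x_1^2-x_2^2\big),\qquad\hat\lambda=3.$$

The points $(2,\pm\sqrt3)$ satisfy the first-order conditions with multiplier $\frac72$, and $(-1,0)$ does so with multiplier $\frac12$. The Hessians of the Lagrangian are $\operatorname{diag}(2,0)$ and $\operatorname{diag}(-4,6)$, respectively. Each is positive on the relevant tangent line, so all three points are strict local minimizers.

### 6.2. The logarithm.

**Example 2.** In $\mathbb R^2$, take $q=\frac12|x|^2$, $g=L^2-|x|^2$ and $\hat\lambda=0$. A sector $S$ of $\Omega$ with angle $\vartheta$ has

$$\mu(S)=\frac{\vartheta}{2\pi}e^{-L^2/2},\qquad\operatorname{Per}(S)\le\frac1{\pi L}e^{-L^2/2}.$$

For any fixed number of equal sectors, $\operatorname{Per}(S)/\mu(S)=O\big(\log^{-1/2}(1/\mu(S))\big)$ as $L\to\infty$. A half-plane invariant under $\sigma_-$ gives the same estimate and has no flow through the reflection. Hence Theorem 2.1 requires $N\ge\frac12$, with or without reflections.

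## 7. Conclusions.

Under the Slater condition and a positive definite Lagrangian with nonnegative multiplier, the Gibbs measure of (1.1) has at most as many bottlenecks as there are nonconvex functions among $q$ and $g$. Here a bottleneck means a failure of the isoperimetric inequality by more than a fixed power of the logarithm of the mass. The bound is uniform in the dimension, the temperature and the shape of the constraint. The eigenvectors that bound the two multiplier intervals of [19] define reflections that remove these bottlenecks.

We have not determined the best exponent $N$, and Theorem 5.1 concerns continuous time only. It would also be useful to treat the problem with an additional linear inequality studied in [19]. Lemma 3.1 applies to it, but the routes of Section 4 would have to respect the extra constraint.
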